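# Periodic Hopping Attains the Stability Limit of Single-Radio Remote State Estimation over Almost All Totally Positive Hidden Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider remote state estimation of several linear systems through a gateway that sends one packet per slot on one of several frequencies and observes only acknowledgements. The stability limit is an infimum over matrix products of unbounded length. Is it attained by a finite product, so that one periodic hopping sequence stabilizes everything that can be stabilized? We prove that it is for Lebesgue-almost every table of packet drop probabilities, provided that the transition matrix of the hidden channel is totally positive of order two and nondegenerate. The numbers of frequencies and channel states are arbitrary, and exceptional tables exist. The same proof shows that the lower and joint spectral radii are attained by finite products for almost every tuple of positive matrices, each having $2\times2$ minors of one strict sign. In particular, the almost-everywhere finiteness conjecture holds for nonnegative $2\times2$ matrices.

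## I. Introduction

### A. Motivation

Industrial wireless networks counter fading by frequency hopping, usually along a stored periodic sequence. When such a network carries estimates of unstable processes, rare long outages decide whether the mean-square error stays bounded. The hopping rule therefore affects which processes can be monitored at all.

Liu, Quevedo, Johansson, Vucetic and Li [1] expressed the stability limit for multiple Markov channels as $\rho_{\max}^2\lambda_\infty<1$. Here $\rho_{\max}$ is the largest spectral radius of the processes, $\lambda_\infty=\inf_L\lambda_L$, and $\lambda_L$ is the best outage decay factor among channel selection rules of period $L$. They noted that no finite $L$ need attain the infimum, although short products came close in their experiments with random nonnegative matrices.

When the previous channel state is observed, as in [1], the rows of the matrices can be selected independently, and known results [2], [3] give $\lambda_\infty=\lambda_1$. When the state is hidden, this reduction fails and arbitrarily long products matter.

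This note addresses the resulting **problem: for a typical hidden channel, does a single periodic hopping sequence achieve the entire stability region?**

### B. Related Works

**Remote estimation.** Exact stability conditions are known for one Markov channel [4], and for multiple Markov or semi-Markov channels with observed states [1], [5]. The periodic policy of [1] approaches the stability limit with a period that may depend on the stability margin.

**Extremal matrix products.** The number $\lambda_\infty$ is a lower spectral radius. Its counterpart with a supremum is the joint spectral radius. Lagarias and Wang [6] conjectured that the latter is always attained by a finite product. This is false [7], [8], and Maesumi [9] conjectured that it holds almost everywhere. Hunt and Ott [10] made a related conjecture for chaotic systems. For the lower spectral radius, finiteness can fail generically on open sets of real matrices [11].

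Periodic optimizers are known to be typical in infinite-dimensional spaces of cost functions [12], [13]. Those perturbations are unavailable in a matrix family with finitely many parameters. As far as we know, earlier almost-everywhere results for such families rely on classifying the optimizers, as for certain pairs of $2\times2$ matrices [14], [15]. The closest structural result is due to Bochi and Rams [16]. They used a cross-ratio inequality to prove that optimal sequences have zero entropy, for dominated $2\times2$ families satisfying a non-overlapping condition.

### C. Contributions

We answer the question affirmatively for a single-radio gateway, for every transition matrix satisfying the total positivity condition in Assumption 1 and almost every table of drop probabilities. The underlying finiteness theorem also covers almost every tuple of positive matrices, each having $2\times2$ minors of one strict sign. It restricts neither the dimension nor the number of matrices, and it needs no non-overlapping condition.

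One obstacle is that different products can have identical spectra for all parameter values, so that even generic optimizers need not be unique [17]. An aperiodic optimizer might conceivably persist through similar identities. We first show that a generic optimizer has the structure of an interval exchange. We then continue the identities it would have to satisfy to complex drop probabilities, where they contradict a theorem of Kotani.

*Notations:* $\rho(\mathbf B)$ is the spectral radius of $\mathbf B$, $\vartheta(\mathbf B)$ is the sum of its entries, and $\mathbf B^{(2)}$ is the matrix of its $2\times2$ minors. A nonnegative matrix is primitive if one of its powers is positive. The vector $\mathbf a\wedge\mathbf b$ has entries $a_ib_j-a_jb_i$, $i<j$. Thus $(\mathbf{aB})\wedge(\mathbf{bB})=(\mathbf a\wedge\mathbf b)\mathbf B^{(2)}$ for rows, and similarly for columns. We write $\mathbf e_i$ for unit vectors, $\mathbf 1$ for the all-ones vector, and $\propto$ for equality up to a positive factor. A word $c$ has length $|c|$ and periodic extension $c^\infty$, and its factors are its blocks of consecutive letters. $\mathrm{Leb}$ is Lebesgue measure and $\mathbb D$ is the open unit disc.

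## II. System Model

A gateway collects data from $N$ sensors and forwards them to a remote estimator. Process $n$ obeys
$$\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t),\qquad \mathbf y_n(t)=\mathbf C_n\mathbf x_n(t)+\mathbf z_n(t),$$
with independent white Gaussian noises. The covariance $\mathbf W_n$ of $\mathbf w_n(t)$ is positive definite. We assume $\rho_{\max}\triangleq\max_n\rho(\mathbf A_n)=\rho(\mathbf A_1)>1$.

### A. Local Estimation

As in [1], sensor $n$ runs a stable steady-state Kalman filter with error covariance $\bar{\mathbf P}_n$. A packet carries the current estimate of one sensor.

### B. Hidden Markov Channel

The frequencies are $\mathcal M=\{1,\dots,M\}$, with $M\ge2$. The channel state $h(t)\in\{1,\dots,\bar M\}$, with $\bar M\ge2$, is a Markov chain independent of the processes. Its transition matrix is $\mathbf M=[p_{i,j}]$. A packet sent on frequency $m$ in state $j$ is dropped with probability $d_{j,m}\in(0,1)$, conditionally independently of everything else. Define
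$$\mathbf E_m\triangleq\mathbf M\,\mathrm{diag}\{d_{1,m},\dots,d_{\bar M,m}\},\qquad \mathbf E_w\triangleq\mathbf E_{w_1}\cdots\mathbf E_{w_L}\tag{1}$$
for $w\in\mathcal M^L$. Given the previous state $i$, all transmissions along $w$ fail with probability $\mathbf e_i^\top\mathbf E_w\mathbf 1$.

**Assumption 1 (Nondegenerate Total Positivity).** Both $\mathbf M$ and $\mathbf M^{(2)}$ are nonnegative and primitive. The leading $2\times2$ block of $\mathbf M$ has positive entries and positive determinant.

The assumption holds whenever all entries and all $2\times2$ minors are positive, as for a positively correlated Gilbert–Elliott chain. It also holds for irreducible birth–death chains, the usual finite-state fading model [18], when $p_{i,i}p_{i+1,i+1}>p_{i,i+1}p_{i+1,i}$ for all $i$. In that case $\mathbf M^{(2)}$ is nonnegative and irreducible with a positive diagonal. No ordering of the $d_{j,m}$ is required.

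### C. Transmission Scheduling and Remote Estimation

**Assumption 2 (Single Radio, Hidden State).** In each slot the gateway selects one sensor and one frequency. The selection may be randomized and may depend on time and on all past selections and acknowledgements. It uses no other information.

Let $\phi_n(t)$ be the age of information of sensor $n$, with $\phi_n(1)=1$. It returns to $1$ after a delivery and otherwise increases by one. The remote error covariance is [1]
$$\mathbf P_n(t)=\mathbf A_n^{\phi_n(t)}\bar{\mathbf P}_n(\mathbf A_n^{\phi_n(t)})^\top+\sum_{k=0}^{\phi_n(t)-1}\mathbf A_n^k\mathbf W_n(\mathbf A_n^k)^\top .$$
Hence, for every $\epsilon>0$, there is a constant $C$ such that
$$\mathrm{Tr}\,\mathbf P_1(t)\ge C^{-1}\rho_{\max}^{2\phi_1(t)},\qquad \mathrm{Tr}\,\mathbf P_n(t)\le C(\rho_{\max}^2+\epsilon)^{\phi_n(t)}.\tag{2}$$

**Definition 1.** A policy is *stabilizing* if
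$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\mathsf E[\mathrm{Tr}\,\mathbf P_n(t)]<\infty .$$

## III. Key Results

### A. Stability Condition

Following [1], put
$$\lambda_L\triangleq\min_{w\in\mathcal M^L}\rho(\mathbf E_w)^{1/L},\qquad\lambda_\infty\triangleq\inf_{L\ge1}\lambda_L .$$

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\mathbf M$ fixed. For Lebesgue-almost every table $[d_{j,m}]\in(0,1)^{\bar M\times M}$, there is a finite word $c$, depending only on the channel, with the following property. For every $N$ and all processes as in Section II, a stabilizing policy exists if and only if
$$\rho_{\max}^2\,\rho(\mathbf E_c)^{1/|c|}<1.\tag{3}$$
Whenever (3) holds, there is a stabilizing policy whose frequency sequence is $c^\infty$.

Thus feedback is not needed for choosing frequencies, and the hopping sequence need not be redesigned as the processes approach the stability boundary. The substance of Theorem 1 is the following result on matrix products.

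**Theorem 2.** Let $\mathcal U$ be either of the following open parameter sets.

* **Case I.** The matrix $\mathbf M$ is fixed and satisfies Assumption 1. The set $\mathcal U$ consists of all positive tables $[d_{j,m}]$, and $\mathbf E_m$ is given by (1).
* **Case II.** Signs $s_1,\dots,s_M\in\{-1,1\}$ are fixed. The set $\mathcal U$ consists of all tuples $(\mathbf E_1,\dots,\mathbf E_M)$ of positive $\bar M\times\bar M$ matrices such that every $s_m\mathbf E_m^{(2)}$ is positive.

For Lebesgue-almost every parameter in $\mathcal U$, both the infimum and the supremum of $\rho(\mathbf E_w)^{1/|w|}$ over nonempty finite words are attained.

**Corollary 1.** For almost every $M$-tuple of nonnegative $2\times2$ matrices, the lower and joint spectral radii are attained by finite products.

*Proof.* Almost every such tuple has positive entries and nonzero determinants. Apply Case II to each choice of signs. ∎

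The words "almost every" cannot be removed.

**Example 1.** Let
$$\mathbf M=\tfrac13\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad \mathbf E_1=\mathbf M\,\mathrm{diag}\{0.3,\,0.1\},\quad \mathbf E_2=\tau\,\mathbf M\,\mathrm{diag}\{0.1,\,0.3\}.$$
For uncountably many $\tau\in[1/3,3]$, we have $\lambda_L>\lambda_\infty$ for every $L$; see Appendix E. For each $L$, the tables with an optimal word of length at most $L$ form a closed set. Hence the period in Theorem 1 has no uniform bound, even for two states and two frequencies. □

We first deduce Theorem 1 from Theorem 2. Fix a table for which some word $c$ satisfies $\rho(\mathbf E_c)^{1/|c|}=\lambda_\infty$.

### B. Proof of Necessity

All sufficiently long products are positive, so the row sums of $\mathbf E_w$ are comparable, uniformly in $w$. Therefore
$$\mathbf e_i^\top\mathbf E_w\mathbf 1\ge C^{-1}\vartheta(\mathbf E_w)\ge C^{-1}\rho(\mathbf E_w)\ge C^{-1}\lambda_\infty^{|w|}.$$
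Consider any policy. Condition on its randomization and on the history before slot $t-T$, including the channel states. The frequencies that it uses if every later transmission fails form a fixed word. Hence $\mathsf{Prob}[\phi_1(t)>T]\ge C^{-1}\lambda_\infty^T$ for $T<t$, and
$$\mathsf E\big[\rho_{\max}^{2\phi_1(t)}\big]\ge C^{-1}(\rho_{\max}^2-1)\sum_{T=0}^{t-1}(\rho_{\max}^2\lambda_\infty)^T .$$
If (3) fails, the right side tends to infinity. By (2), the policy is not stabilizing. ∎

### C. Proof of Sufficiency

*1) Policy Construction:* The gateway hops along $c^\infty$. It serves the sensors cyclically and moves to the next sensor after each delivery, which is the persistent serial rule of [1].

*2) Analysis of the Average Cost:* Choose $\epsilon>0$ with $(\rho_{\max}^2+\epsilon)(\lambda_\infty+\epsilon)<1$. From any slot and channel state, $k$ consecutive failures have probability at most $C(\lambda_\infty+\epsilon)^k$.

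If $\phi_n(t)>T$, the last $T$ slots contain fewer than $N$ deliveries. Summing over their positions gives
$$\mathsf{Prob}[\phi_n(t)>T]\le (T+1)^NC^N(\lambda_\infty+\epsilon)^{T-N}.$$
By (2), $\mathsf E[\mathrm{Tr}\,\mathbf P_n(t)]$ is bounded in $t$. ∎

### D. Proof of Theorem 2

We treat the infimum and give the changes for the supremum at the end. It suffices to work in a fixed compact set $\mathcal K\subset\mathcal U$. The constants $C\ge1$ and $\theta\in(0,1)$ may depend on $\mathcal K$, and $C$ may change from line to line. Set $s_m=1$ in Case I, and write $\hat{\mathbf E}_m\triangleq s_m\mathbf E_m^{(2)}$ in both cases.

#### 1) Optimal Sequences

Let $\sigma$ be the left shift on sequences $x\in\mathcal M^{\mathbb Z}$. The *past* of $x$ is $(x_t)_{t<0}$ and its *future* is $(x_t)_{t\ge0}$.

All long products of the $\mathbf E_m$ are positive. Birkhoff's contraction theorem [19] therefore gives a row probability vector $\mathbf u(x)$, determined by the past, and a column probability vector $\mathbf v(x)$, determined by the future. Their entries are at least $1/C$, and
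$$\mathbf u(x)\mathbf E_{x_0}\propto\mathbf u(\sigma x),\qquad \mathbf E_{x_0}\mathbf v(\sigma x)\propto\mathbf v(x),\tag{4}$$
$$\mathbf E_w/\vartheta(\mathbf E_w)=\mathbf v(x)\mathbf u(\sigma^nx)+O(\theta^n),\qquad w=x_0\cdots x_{n-1}.\tag{5}$$
The same statements hold for the $\hat{\mathbf E}_m$, with vectors $\hat{\mathbf u}(x)$ and $\hat{\mathbf v}(x)$. Changing $x$ outside $[-n,n)$ changes each of the four vectors by $O(\theta^n)$.

Define
$$f(x)\triangleq\log(\mathbf u(x)\mathbf E_{x_0}\mathbf 1),\qquad \chi_c\triangleq|c|^{-1}\log\rho(\mathbf E_c).$$
By (4), $\chi_c$ is the average of $f$ along the orbit of $c^\infty$. Periodic measures are dense among shift-invariant probability measures, so $\log\lambda_\infty=\min_\mu\int f\,d\mu$ over the latter.

The Mañé lemma (see [20]) states that a Hölder function $f$ on a full shift admits a Hölder function $V$ with $f+V-V\circ\sigma\ge\min_\mu\int f\,d\mu$. Put
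$$\tilde f\triangleq f+V-V\circ\sigma-\log\lambda_\infty\ge0,\qquad \mathcal X^\star\triangleq\{x:\tilde f(\sigma^tx)=0\text{ for all }t\}.$$
The set $\mathcal X^\star$ is compact and invariant, and contains the support of every minimizing measure. A word $c$ attains $\lambda_\infty$ exactly when $c^\infty\in\mathcal X^\star$.

The next lemma is a form of the cross-ratio inequality of [16].

**Lemma 1.** For all $x,y\in\mathcal X^\star$,
$$\big(\mathbf u(x)\wedge\mathbf u(y)\big)\big(\mathbf v(x)\wedge\mathbf v(y)\big)\le0.\tag{6}$$

*Proof.* Exchange the futures of $x$ and $y$ to obtain $x'$ and $y'$. Then
$$\sum_{t=-n}^{n-1}\big[\tilde f(\sigma^tx')+\tilde f(\sigma^ty')-\tilde f(\sigma^tx)-\tilde f(\sigma^ty)\big]\ge0 .$$
The terms in $V$ telescope, and their total tends to zero as $n\to\infty$. The terms in $f$ cancel for $t<0$. Also $\sum_{t=0}^{n-1}f(\sigma^tx)=\log(\mathbf u(x)\mathbf E_{x_0}\cdots\mathbf E_{x_{n-1}}\mathbf 1)$. In the limit,
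$$(\mathbf u(x)\mathbf v(y))\,(\mathbf u(y)\mathbf v(x))\ge(\mathbf u(x)\mathbf v(x))\,(\mathbf u(y)\mathbf v(y)).$$
This is (6), by the Cauchy–Binet formula. ∎

Choose a minimal nonempty closed invariant set $\mathcal X\subseteq\mathcal X^\star$. We will show that, for almost every parameter, $\mathcal X$ is finite and hence a periodic orbit. All the null sets below are defined without reference to $\mathcal X$.

#### 2) Separation Estimates

Define
$$\xi^-(x,y)\triangleq(\mathbf u(x)\wedge\mathbf u(y))\,\hat{\mathbf v}(x),\qquad \xi^+(x,y)\triangleq\hat{\mathbf u}(x)\,(\mathbf v(x)\wedge\mathbf v(y)).$$
We also need a curve of complex parameters. With $\omega=e^{2\pi i/M}$, let
$$\mathbf E_m(z)\triangleq\mathbf M\,\mathrm{diag}\{1/p_{1,1},\ z\omega^m/p_{2,2},\ 0,\dots,0\}.\tag{7}$$
In Case II, $\mathbf M$ in (7) is any fixed matrix satisfying Assumption 1.

**Lemma 2.** The four vectors above extend holomorphically in the parameter to a connected complex neighborhood of $\mathcal U$. The functions $\chi_c$ extend to a connected open set containing $\mathcal U$ and the point $z=0$ of (7). These extensions are locally bounded, uniformly in $x$ and $c$.

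**Lemma 3.** Consider a locally uniformly bounded family of holomorphic functions on a connected open set $\Omega\subset\mathbb C^D$. Let $\mathcal K_1\subset\Omega\cap\mathbb R^D$ and $\mathcal K_2\subset\Omega$ be compact. There is $C$ such that, for every $g$ in the family, $a\ge1$ and $b\ge0$,
$$\max_{\mathcal K_2}|g|\ge e^{-a}\quad\Longrightarrow\quad\mathrm{Leb}\big(\mathcal K_1\cap\{|g|\le e^{-b}\}\big)\le Ce^{-b/(Ca)} .$$

**Lemma 4.** There are $\gamma>0$ and $C_0>1$ with the following property. If $x$ and $y$ differ somewhere in $[-k,0)$, then for every $\delta>0$,
$$\mathrm{Leb}\big(\mathcal K\cap\{|\xi^-(x,y)|\le\delta\}\big)\le C(C_0^k\delta)^\gamma .$$
The same bound holds for $\xi^+$ if they differ somewhere in $[0,k)$.

*Proofs.* See Appendices A–C. ∎

#### 3) Zero Entropy

For words $a,a',w$ of length $n$, let $\xi^-(a,a',w)$ be the value of $\xi^-$ at the two sequences that read $aw$ and $a'w$ on $[-n,n)$ and equal $1$ elsewhere. Define $\xi^+(w,b,b')$ in the same way from $wb$ and $wb'$. It is antisymmetric in $b,b'$. Call a quintuple $(a,a',w,b,b')$ *flat* if
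$$\min\{|\xi^-(a,a',w)|,\ |\xi^+(w,b,b')|\}\le\theta^{n/3}.$$

Suppose that $awb$ and $a'wb'$ occur in $\mathcal X$. Apply (6) at the start of $w$, and use (4) and the version of (5) for $\hat{\mathbf E}_w$. With $s_w=\prod_ts_{w_t}$, this gives
$$s_w\,\xi^-(a,a',w)\,\xi^+(w,b,b')\le C\theta^n .$$
If $awb'$ and $a'wb$ also occur, the same bound holds with the opposite sign. Consequently, for large $n$,
$$awb,\ awb',\ a'wb,\ a'wb'\text{ all occur in }\mathcal X\ \Longrightarrow\ (a,a',w,b,b')\text{ is flat}.\tag{8}$$

Next we show that flat quintuples are rare. Fix $\kappa\in(0,1)$ with $C_0^\kappa\le\theta^{-1/6}$. Take any $\mathcal W\subseteq\mathcal M^k$ with $|\mathcal W|\ge2$, and set $H_{\mathcal W}=k^{-1}\log|\mathcal W|$. For $n=jk$, draw the five words independently and uniformly from the set $\mathcal W^j$ of concatenations.

The words $a,a'$ share their last $\lfloor\kappa j\rfloor$ blocks with probability at most $|\mathcal W|e^{-\kappa H_{\mathcal W}n}$. The same holds for the first blocks of $b,b'$. By Lemma 4, the integral over $\mathcal K$ of the fraction of flat quintuples is at most
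$$C|\mathcal W|e^{-\kappa H_{\mathcal W}n}+C\theta^{\gamma n/6}.$$
Set $\eta(H)=\frac12\min\{\kappa H,\frac\gamma6\log\frac1\theta\}$. There are countably many sets $\mathcal W$. Markov's inequality and the Borel–Cantelli lemma show that, for almost every parameter and every $\mathcal W$,
$$\text{the fraction of flat quintuples is at most }e^{-\eta(H_{\mathcal W})n}\text{ for all large }j.\tag{9}$$

Let $p(n)$ count the words of length $n$ occurring in $\mathcal X$. The entropy of $\mathcal X$ is $H=\lim_nn^{-1}\log p(n)=\inf_nn^{-1}\log p(n)$. Suppose that $H>0$. Choose $\epsilon>0$ with $12\epsilon<\eta(H)$. Let $\mathcal W$ consist of the words of length $k$ occurring in $\mathcal X$, with $k$ so large that $H\le H_{\mathcal W}\le H+\epsilon$.

A fraction at least $e^{-3\epsilon n}$ of the triples $(a,w,b)\in(\mathcal W^j)^3$ form a word of $\mathcal X$. In a bipartite graph of edge density $q$, a fraction at least $q^4$ of the quadruples $(a,a',b,b')$ have all four edges present, by two applications of Cauchy–Schwarz. Apply this for each $w$ and average, using convexity. By (8), a fraction at least $e^{-12\epsilon n}$ of the quintuples are flat. This contradicts (9), so $H=0$.

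#### 4) Ordering the Optimal Sequences

Now consider any nonempty $\mathcal W\subseteq\mathcal M^k$ with $9H_{\mathcal W}<\gamma\log(1/\theta)$. Then $\sum_ne^{3H_{\mathcal W}n}\theta^{\gamma n/3}<\infty$. By Lemma 4 and Borel–Cantelli, the following holds for almost every parameter, every such $\mathcal W$ and all large $n=jk$. Whenever $a,a',w\in\mathcal W^j$ and the last letters of $a,a'$ differ,
$$|\xi^-(a,a',w)|>\theta^{n/3}.$$
The analogous statement holds for $\xi^+$.

Since $H=0$, we can take $\mathcal W$ to be the words of $\mathcal X$ of some large length. Replacing sequences by words of length $n$ changes $\xi^\pm$ by only $O(\theta^n)$. Fixing one large $n$, we obtain $\delta_0>0$ such that, for $x,y\in\mathcal X$,
$$x_{-1}\ne y_{-1}\Rightarrow|\xi^-(x,y)|\ge\delta_0,\qquad x_0\ne y_0\Rightarrow|\xi^+(x,y)|\ge\delta_0.\tag{10}$$

Let $\mathcal G_\ell$ be the Rauzy graph of $\mathcal X$. Its vertices are the words of length $\ell$ occurring in $\mathcal X$. Each occurring word of length $\ell+1$ is an edge from its prefix to its suffix, labelled by its last letter. By minimality, $\mathcal G_\ell$ is strongly connected. Its *period* is the greatest common divisor of the lengths of its simple cycles.

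**Lemma 5.** If (10) holds, there are positive integers $r$ and $Q$ such that $p(n)\le rn$ for all $n\ge1$, and the period of every $\mathcal G_\ell$ divides $Q$.

*Proof.* Let $x,y\in\mathcal X$ agree on $[-R,R]$. Suppose that their pasts last differ at time $-k-1$, so that $k\ge R$. By (4) and (5), $\mathbf u(x)\wedge\mathbf u(y)$ is a nonzero multiple of
$$\xi^-(\sigma^{-k}x,\sigma^{-k}y)\,\hat{\mathbf u}(x)+O(\theta^k).$$
For a sufficiently large fixed $R$, (10) shows that all entries of $\mathbf u(x)\wedge\mathbf u(y)$ have a common strict sign $S_u$. Put $S_u=0$ if the pasts agree. The same argument defines a sign $S_v$ for $\mathbf v(x)\wedge\mathbf v(y)$. Lemma 1 gives $S_uS_v\le0$.

Define the continuous function
$$\psi(x)\triangleq\log\frac{u_2(x)}{u_1(x)}-\log\frac{v_2(x)}{v_1(x)} .\tag{11}$$
The sign of $\psi(y)-\psi(x)$ is that of $S_u-S_v$, which is nonzero when $x\ne y$. Thus $\psi$ is injective on each subset of $\mathcal X$ with prescribed letters on $[-R,R]$. Adding widely separated constants on these finitely many subsets embeds $\mathcal X$ in $\mathbb R$. We identify $\mathcal X$ with its image.

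If $x,y$ agree on $[-R,R+1]$, then by (4) the shift multiplies both $S_u$ and $S_v$ by $s_{x_0}$. Hence $\sigma$ and $\sigma^{-1}$ are strictly monotone on all sufficiently small subsets of $\mathcal X$.

Since $\mathcal X$ is totally disconnected, it can be partitioned into small clopen relative intervals $\mathcal I_1,\dots,\mathcal I_r$ on which $x_0$ is constant and $\sigma$ is monotone. Each $\sigma\mathcal I_j$ is also a relative interval, because $\sigma^{-1}$ is monotone on the part of $\mathcal X$ in its convex hull.

A *gap* is a pair of adjacent points of $\mathcal X$. A gap inside $\mathcal I_j$ is mapped to a gap inside $\sigma\mathcal I_j$, and conversely. If the two ends of a gap differ on $[0,n)$, some iterate $\sigma^t$ with $0\le t<n$ takes it to one of the $r-1$ gaps separating the $\mathcal I_j$. There are thus at most $(r-1)n$ such gaps. The locally constant map $x\mapsto x_0\cdots x_{n-1}$ changes value only across them, so $p(n)\le rn$.

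Finally, fix an invariant probability measure $\mu$ on $\mathcal X$. Let $\Gamma\subset\mathbb R$ be the additive group generated by the measures of clopen sets. We show that it is finitely generated, as for interval exchanges [21]. It is generated by $1$ and the numbers $\mu_g$, where $\mu_g$ is the mass to the left of a gap $g$.

For $g$ inside $\mathcal I_j$, invariance gives $\mu_{\sigma g}=\pm\mu_g+k_j$, with $k_j$ independent of $g$. The two ends of any gap are different sequences. Hence every gap reaches, forwards or backwards, one of the finitely many gaps separating the $\mathcal I_j$ or the $\sigma\mathcal I_j$. It follows that $\Gamma$ is finitely generated, so $\Gamma\cap\mathbb Q=Q^{-1}\mathbb Z$ for some $Q$.

If $\mathcal G_\ell$ has period $q$, its cyclic classes define clopen sets of measure $1/q$. Therefore $q$ divides $Q$. ∎

#### 5) Excluding Aperiodic Optima

We identify a cycle of $\mathcal G_\ell$ with its label $c$. Write $\chi_c(z)$ for the extension of $\chi_c$ along (7). Fix $z_0\in(0,1)$ so small that this curve lies, for $|z|\le z_0$, in the domain given by Lemma 2.

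**Lemma 6.** Let $\mathcal X$ be infinite and minimal, and let it satisfy the conclusions of Lemma 5. Then, for infinitely many $\ell$, the graph $\mathcal G_\ell$ has simple cycles $c,c'$ with
$$\max_{0\le z\le z_0}|\chi_c(z)-\chi_{c'}(z)|\ge e^{-\ell^{1/4}}.\tag{12}$$

*Proof.* See Appendix D. ∎

For integers $r$ and $\ell$, put $k=\lceil\ell^{1/3}\rceil$. Let $\mathcal C_{r,\ell}$ consist of the words $c$ of length at most $r\ell$ for which $c^\infty$ has at most $rk$ distinct factors of length $k$. Such a word is specified by its length, a list of $rk$ words of length $k$, and one index into that list for each successive block. For fixed $r$,
$$|\mathcal C_{r,\ell}|\le r\ell\,M^{rk^2}(rk)^{r\ell/k+1}=\exp\big(O(\ell^{2/3}\log\ell)\big).$$

For each pair $c,c'\in\mathcal C_{r,\ell}$ satisfying (12), Lemmas 2 and 3 give
$$\mathrm{Leb}\big(\mathcal K\cap\{|\chi_c-\chi_{c'}|\le e^{-\ell/r}\}\big)\le Ce^{-\ell^{3/4}/(Cr)} .$$
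The sum over all such pairs and all $\ell$ is finite. Hence, for almost every parameter, every $r$ and all large $\ell$,
$$c,c'\in\mathcal C_{r,\ell}\text{ satisfy (12)}\ \Longrightarrow\ |\chi_c-\chi_{c'}|>e^{-\ell/r}.\tag{13}$$

Take a parameter outside all the null sets above, and suppose that $\mathcal X$ is infinite. For any simple cycle $c$ of $\mathcal G_\ell$, we have $|c|\le p(\ell)$, and all factors of $c^\infty$ of length at most $\ell+1$ occur in $\mathcal X$. By Lemma 5, $c\in\mathcal C_{r,\ell}$.

Moreover, $\tilde f$ is Hölder and vanishes on $\mathcal X$. After enlarging $r$, it follows that
$$0\le\chi_c-\log\lambda_\infty\le e^{-\ell/r}$$
for all these cycles and all large $\ell$. Together with Lemma 6, this contradicts (13). Thus $\mathcal X$ is a periodic orbit, and the infimum is attained.

For the supremum, apply the Mañé lemma to $-f$. This reverses (6), so the two terms in (11) are added instead of subtracted. The rest of the proof is the same. ∎

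## IV. Conclusions

For a single-radio gateway and a hidden channel satisfying Assumption 1, almost every table of drop probabilities admits a periodic hopping sequence that achieves the whole stability region. The proof also establishes almost-everywhere finiteness for positive matrices whose $2\times2$ minors have one strict sign, and thereby for nonnegative $2\times2$ matrices.

We have not settled arbitrary positive matrices of dimension three or more. Our proof uses the nonnegativity of the matrices $\hat{\mathbf E}_m$ to order the optimal sequences. This property generally fails for products of independently fading channels, which are a natural next case.

## Appendix

### A. Proof of Lemma 2

This is the standard argument behind Ruelle's analyticity theorem [22]. Fix a real parameter. The maps $\mathbf u\mapsto\mathbf u\mathbf E_m/(\mathbf u\mathbf E_m\mathbf 1)$ preserve the probability simplex and have positive denominators there. By Birkhoff's theorem, for some $k$, all $k$-fold compositions have derivative norm at most $1/4$ on it.

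For nearby complex parameters, these compositions map a small complex neighborhood of the simplex in $\{\mathbf u\mathbf 1=1\}$ into itself, with derivative norm at most $1/2$. The iterates from $\mathbf e_1^\top$ therefore converge to a holomorphic $\mathbf u(x)$, uniformly in $x$. The denominators keep positive real parts, so $f$ and its periodic averages $\chi_c$ also extend. The other three vectors are treated in the same way.

At $z=0$ in (7), the maps above are constant near $\mathbf e_1^\top$, with value $\mathbf e_1^\top$. The argument for $\mathbf u$ and $f$ applies with this point in place of the simplex.

The set $\mathcal U$ is convex in logarithmic coordinates, hence connected. The argument for $\chi_c$ applies on the entire positive orthant of parameters, whose closure contains the point $z=0$. This gives the required connected domains. ∎

### B. Proof of Lemma 3

This is a standard Remez-type estimate; compare [23]. Shrink $\Omega$ to a connected relatively compact neighborhood of $\mathcal K_1\cup\mathcal K_2$, so that $|g|\le C$. Cover $\mathcal K_1$ by finitely many real balls, each with radius at most one hundredth of its distance to $\partial\Omega$.

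Apply the two-constants theorem along fixed chains of balls, and then one coordinate at a time. It gives, in each ball of the cover, a real point where $|g|\ge e^{-Ca}$. On every real line through that point, Cartan's minimum modulus theorem gives $\log|g|\ge-Ca\log(C/\delta)$ in the ball, outside a set of length $\delta$, for $0<\delta<1$. Integrating in polar coordinates proves the claim. ∎

### C. Proof of Lemma 4

We first find a parameter in $\mathcal U$ at which $\xi^-$ is bounded away from zero for all pairs with $x_{-1}\ne y_{-1}$, and $\xi^+$ is for all pairs with $x_0\ne y_0$.

Put $\mathbf M_m=\mathbf M$ in Case I, and $[\mathbf M_m]_{i,j}=2^{s_mi(j-1)}$ in Case II. These matrices share a first column $\mathbf p$ with $p_1,p_2>0$, and their leading $2\times2$ minors $\Delta_m$ are nonzero. Choose $t_m>0$ so that the numbers $t_m[\mathbf M_m]_{1,2}$ are distinct and the numbers $t_m\Delta_m$ are distinct. Let
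$$\mathbf E_m=\mathbf M_m\,\mathrm{diag}\{1,\epsilon t_m,\epsilon^2,\dots,\epsilon^2\}.$$

As $\epsilon\to0$, only the first columns of $\mathbf E_m$ and of $\hat{\mathbf E}_m/\epsilon$ survive, and their first entries are positive. Uniformly in $x$, therefore, $\hat{\mathbf u}(x)=(1,0,\dots,0)+O(\epsilon)$, and the first entry of $\hat{\mathbf v}(x)$ is bounded below. Likewise $\mathbf u(x)=\mathbf e_1^\top+O(\epsilon)$ and $\mathbf v(x)\propto\mathbf p+O(\epsilon)$. One more application of (4) gives
$$\mathbf u(x)\propto\mathbf e_1^\top+\epsilon\,t_m\frac{[\mathbf M_m]_{1,2}}{p_1}\,\mathbf e_2^\top+O(\epsilon^2),\qquad m=x_{-1},$$
$$\mathbf v(x)\propto\mathbf p+\epsilon\,t_m\frac{p_2}{p_1}\,\mathbf M_m\mathbf e_2+O(\epsilon^2),\qquad m=x_0 .$$

The leading terms of $\xi^-$ and $\xi^+$ are thus $\epsilon$ times nonzero multiples of the differences of $t_m[\mathbf M_m]_{1,2}$ and of $t_m\Delta_m$, respectively. A small fixed $\epsilon$ gives the required parameter. Lemmas 2 and 3, with $\mathcal K_2$ equal to this point, prove the case $k=1$.

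If $x_{-1}=y_{-1}$, then (4) for $\mathbf u$ and $\hat{\mathbf v}$ gives $|\xi^-(x,y)|\ge C_0^{-1}|\xi^-(\sigma^{-1}x,\sigma^{-1}y)|$ on $\mathcal K$. Similarly, $x_0=y_0$ implies $|\xi^+(x,y)|\ge C_0^{-1}|\xi^+(\sigma x,\sigma y)|$. Iterating proves the general case. ∎

### D. Proof of Lemma 6

We use the unit-circle version of a theorem of Kotani [24]; see [25, Sec. 10.11].

> Let $(a_t)_{t\in\mathbb Z}$ be a stationary ergodic sequence that takes finitely many values in $\mathbb D$ and is not periodic. For almost every $z$ on the unit circle, the products of the Szegő matrices
> $$(1-|a_t|^2)^{-1/2}\begin{bmatrix}z&-\bar a_t\\-a_tz&1\end{bmatrix}$$
> have a positive Lyapunov exponent.

Step 3 below is a zero-measure spectrum argument in the spirit of Damanik and Lenz [26], using linear complexity in place of their Boshernitzan condition. Step 4 is a form of gap labelling.

*Step 1: Reduction to the disc.* Put
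$$\alpha=\sqrt{\frac{p_{1,2}p_{2,1}}{p_{1,1}p_{2,2}}}\in(0,1).$$
Only the first two columns of (7) can be nonzero. After a fixed diagonal conjugation, its leading block is
$$\mathbf S_m=\begin{bmatrix}1&\alpha\\\alpha&1\end{bmatrix}\begin{bmatrix}1&0\\0&z\omega^m\end{bmatrix}.$$
This matrix sends the row $(1,\zeta)$ to $(1+\alpha\zeta)(1,T_m\zeta)$, where
$$T_m\zeta=z\omega^m\frac{\alpha+\zeta}{1+\alpha\zeta}.$$
For $|z|<1$, these maps send $\mathbb D$ into a compact subset of itself. Iterating along $c^\infty$ from the distant past gives a periodic sequence of holomorphic functions $\zeta_t(z)\in\mathbb D$, and
$$\chi_c(z)=\frac1{|c|}\sum_{t=0}^{|c|-1}\log(1+\alpha\zeta_t(z)).\tag{14}$$
Indeed, near $z=0$ both sides are $|c|^{-1}$ times a logarithm of the same eigenvalue, and both vanish at $0$. Formula (14) extends all the $\chi_c$ to $\mathbb D$ with a common bound.

For a word $w$, let
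$$\Phi_w=[\mathbf S_w]_{1,1},\quad F_w=\frac{[\mathbf S_w]_{1,2}}{\Phi_w},\quad G_w=\frac{[\mathbf S_w]_{2,1}}{\Phi_w},\quad \varepsilon_w=\frac{\det\mathbf S_w}{\Phi_w^2}.$$
The composite map along $w$ is
$$T_w\zeta=F_w+\frac{\varepsilon_w\zeta}{1+G_w\zeta},\qquad T_w'(\zeta)=\frac{\varepsilon_w}{(1+G_w\zeta)^2}.\tag{15}$$
Iterating the row and column actions on the first unit vector shows that $\Phi_w\ne0$ and $|F_w|,|G_w|<1$ for $|z|\le1$. Also $\Phi_w(0)=1$ and $F_w(0)=0$.

*Step 2: Long words contract.* Let $w_n$ label a path in $\mathcal G_n$, with $n\to\infty$ and $|w_n|\to\infty$. We claim that $\varepsilon_{w_n}\to0$ in measure on the unit circle.

There, $\tilde{\mathbf S}_m=\mathbf S_m/\sqrt{1-\alpha^2}$ belongs to $U(1,1)$, so $|\Phi_w|\le\|\mathbf S_w\|\le2|\Phi_w|$. The functions $\Lambda_w=|w|^{-1}\log\|\tilde{\mathbf S}_w\|$ are nonnegative and uniformly bounded, and
$$|\varepsilon_w|\le4e^{-2|w|\Lambda_w}.$$
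By the mean value property of $\log|\Phi_w|$, the mean of $\Lambda_w$ over the circle is $-\frac12\log(1-\alpha^2)+O(1/|w|)$.

Every subsequence has a further subsequence along which the block frequencies of $w_n$ converge to an invariant measure $\mu$ on $\mathcal X$. Subadditivity gives, pointwise on the circle,
$$\limsup_n\Lambda_{w_n}\le\Lambda_\mu\triangleq\lim_{k\to\infty}\int\Lambda_{x_0\cdots x_{k-1}}\,d\mu(x).$$
The means of $\Lambda_{w_n}$ converge to the mean of $\Lambda_\mu$. Hence $\Lambda_{w_n}\to\Lambda_\mu$ in $L^1$. It remains to show that $\Lambda_\mu>0$ almost everywhere.

Draw $x$ from $\mu$, and draw $\beta_0$ independently and uniformly from the $M$th roots of unity. Set $\beta_{t+1}=\omega^{x_t}\beta_t$. Then
$$\mathrm{diag}\{1,\beta_t\}\,\mathbf S_{x_t}\,\mathrm{diag}\{1,\beta_{t+1}\}^{-1}=\begin{bmatrix}1&\alpha\bar\beta_tz\\\alpha\beta_t&z\end{bmatrix}.$$
Up to normalization, transposition and a unitary conjugation independent of $t$, this is the Szegő matrix with $a_t=-\alpha\beta_t$. This sequence is stationary and finite-valued. It is never periodic, because it determines $x$ and $\mathcal X$ has no periodic point. Kotani's theorem for each ergodic component, followed by Fubini's theorem, proves the claim.

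*Step 3: Continuation through almost every boundary point.* Since $p(n)\le rn$, we have $p(n+1)-p(n)\le r$ for infinitely many $n$. For these $n$, the graph $\mathcal G_n$ has at most $r$ branching vertices, meaning vertices of out-degree at least two. Every cycle meets one. Otherwise the cycle would be the whole graph, and $\mathcal X$ would be finite.

Let $\mathcal W_n$ consist of the labels of paths that start at a branching vertex and end at the $r$th subsequent visit to a branching vertex. Then $|\mathcal W_n|\le rM^r$, and the label of every bi-infinite path is a concatenation of words in $\mathcal W_n$. Each of the defining paths contains a cycle. Since $\mathcal X$ has no periodic point, the shortest length in $\mathcal W_n$ tends to infinity.

Call $z$ on the unit circle *good* if, for some such $n$ and some $\delta\in(0,1)$,
$$|1+F_wG_{w'}|>\delta,\qquad|\varepsilon_w|<\delta^2/16\qquad\text{for all }w,w'\in\mathcal W_n.\tag{16}$$
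The function $\log(2/|1+F_wG_{w'}|)$ is nonnegative and has mean $\log2$. The first condition in (16) therefore fails on a fraction at most $(rM^r)^2\log2/\log(2/\delta)$ of the circle. By Step 2, the second fails on a fraction tending to zero as $n\to\infty$. Letting $\delta\to0$ shows that almost every $z$ is good.

Fix a good $z$. The inequalities (16) and $|F_w|,|G_w|<1$ persist on a small disc $\mathcal O$ around it. There, by (15), $T_{w'}$ maps $\{|\zeta-F_w|\le\delta/2\}$ into $\{|\zeta-F_{w'}|\le\delta/4\}$, with derivative of modulus at most $1/4$.

For $\ell\ge n$ and any cycle $c$ of $\mathcal G_\ell$, the sequence $c^\infty$ is a concatenation of words in $\mathcal W_n$. Iterating from $\zeta=0$ shows that, at the ends of these words, $\zeta_t$ extends holomorphically to $\mathcal O$ with $|\zeta_t|\le2$.

At $z$ itself, the maps are automorphisms of $\mathbb D$, so $1-|T_w\zeta|^2=|T_w'(\zeta)|(1-|\zeta|^2)$. The contraction then forces $|\zeta_t(z)|=1$. Intermediate times require only boundedly many further maps. By Cauchy's estimate, we can shrink $\mathcal O$, independently of $c$ and $t$, so that $|\zeta_t|\le(1+\alpha^{-1})/2$ on $\mathcal O$ at all times. The extensions remain periodic by the identity theorem. Thus (14) extends to $\mathbb D\cup\mathcal O$, with a common bound for all these cycles.

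*Step 4: Quantization of the phase.* Suppose, for a contradiction, that (12) fails for all pairs of simple cycles once $\ell$ is large. Fix a good $z$. Lemma 3 on $\mathbb D\cup\mathcal O$, with $\mathcal K_1=[0,z_0]$ and $\mathcal K_2=\{z\}$, gives
$$|\chi_c(z)-\chi_{c'}(z)|<e^{-\ell^{1/5}}\tag{17}$$
for large $\ell$ and all simple cycles $c,c'$ of $\mathcal G_\ell$.

When $|\zeta|=1$, we have $T_m\zeta/\zeta=z\omega^me^{-2i\arg(1+\alpha\zeta)}$. Multiplying over one period shows that
$$\nu_c\triangleq z\,e^{-2i\,\mathrm{Im}\,\chi_c(z)}\quad\text{satisfies}\quad\nu_c^{M|c|}=1 .$$
As $|c|\le r\ell$, distinct values of $\nu_c$ are at least $(Mr\ell)^{-2}$ apart. By (17), for large $\ell$ all simple cycles give the same value. The greatest common divisor of their lengths divides $Q$, so $\nu_c^{MQ}=1$.

Choose one simple cycle $c_\ell$ for each $\ell$. By Montel's theorem, a subsequence of $\chi_{c_\ell}$ converges in $\mathbb D$ to a bounded holomorphic function $\chi$. By Vitali's theorem, this subsequence also converges near every good point. Put $\Psi=e^{2MQ\chi}$. Then
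$$z^{-MQ}\,\Psi(z)>0\qquad\text{for almost every }z\text{ on the unit circle}.\tag{18}$$

The function in (18) is real and has no Fourier coefficients below $-MQ$, hence none above $MQ$. Thus $\Psi$ is a polynomial. Since $\chi$ is bounded, $\Psi$ has no zero in the closed unit disc, and its winding number along the circle is $0$. But (18) now holds everywhere on the circle, by continuity, and gives winding number $MQ$. This contradiction proves the lemma. ∎

### E. Proof for Example 1

The argument follows the pattern of the counterexamples in [7], [8]. The ratio $u_2(x)/u_1(x)$ lies in $[1/6,2/3]$ if $x_{-1}=1$, and in $[3/2,6]$ if $x_{-1}=2$. The same bounds hold for $\mathbf M^{-1}\mathbf v(x)$, according to the value of $x_0$. All determinants are positive. Lemma 1 therefore forbids $1w1$ and $2w2$ from both occurring in $\mathcal X^\star$.

By [27, Prop. 2.1.3], the numbers of $2$'s in any two equally long words of $\mathcal X^\star$ then differ by at most one. Hence, for fixed $\tau$, all optimal periodic words contain the same proportion of $2$'s.

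For rational $q$, let $\mathcal T_q\subseteq[1/3,3]$ be the set of $\tau$ at which some word with proportion $q$ is optimal. These sets are disjoint. Varying $\tau$ multiplies $e^{\chi_c}$ by the same factor for all words of proportion $q$. A nonempty $\mathcal T_q$ is therefore the set on which one fixed word is optimal, and it is closed.

Entrywise comparison gives $1/3\in\mathcal T_1$ and $3\in\mathcal T_0$. By Sierpiński's theorem, a compact interval has no nontrivial countable partition into closed sets. The complement of $\bigcup_q\mathcal T_q$ is therefore uncountable. ∎
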